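\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\id}{\textnormal{Id}}
\newcommand{\scal}[2]{\left\langle #1 \mid #2\right\rangle}
\numberwithin{equation}{section}

\title[A short proof for the relaxed and inertial NFBM]{A Short Convergence Proof for the Relaxed and Inertial Nonlinear Forward-Backward with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we give a short proof of the theorem of Rold\'an and Vega on the weak convergence of the relaxed and inertial nonlinear forward-backward method with momentum (NFBM). The descent inequality for its Lyapunov function remains valid if the operators are switched off from some iteration onward. The momentum then decays geometrically, and this forces the Lyapunov function to be non-negative. The observation replaces the case analysis on the parameters, the argument by contradiction, and the boundedness estimate of the original proof. It also removes a hypothesis that was imposed in the under-relaxed case, and it applies to the double-inertial version of the method.
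\end{abstract}

\maketitle

\section{Introduction}
Many problems in convex optimization, game theory, and imaging amount to finding a zero of the sum of a maximally monotone operator and a cocoercive one \cite{BC}. For this task, Morin, Banert, and Giselsson \cite{MBG} designed the nonlinear forward-backward method with momentum (NFBM), which combines a warped resolvent \cite{BuiCombettes,Giselsson} with a correction inherited from the previous iteration. Its instances include forward-backward, forward-half-reflected-backward \cite{MT}, Chambolle--Pock \cite{CP}, and Condat--V\~u \cite{Condat,Vu}. Rold\'an and Vega added inertia and relaxation to NFBM and established the weak convergence of the iterates in \cite[Theorem~4.4]{RV}. Our purpose is to give a simpler proof of that theorem.

Inertial splitting methods have a large literature; see, for instance, \cite{AA,AC,LP,MFP}. The usual analysis produces, for each solution $x$, a non-increasing Lyapunov function that dominates $\|x_n-x\|^2-\alpha_{n-1}\|x_{n-1}-x\|^2$, where $\alpha_n$ is the inertial parameter. A lower bound then follows from a geometric recursion \cite{AA} or by contradiction \cite[Theorem~4]{MFP}. In NFBM, the correction adds a term of indefinite sign to the Lyapunov function. To control it, the proof in \cite{RV} derives an auxiliary inequality between the parameters, separately for relaxation parameters $\lambda\geq1$ and $\lambda<1$, and with an extra hypothesis in the second case. It then shows non-negativity by contradiction, and boundedness of the iterates by a further estimate. We know of no other proof of the theorem. The later articles \cite{MRV,QGZT,QTP} concern different iterations.

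The contribution of this article is to obtain the lower bound from the descent inequality itself. That inequality uses only a few relations between consecutive iterates, and these still hold if the operators are replaced by zero from iteration $n$ onward. Along this continuation the momentum vanishes, so the Lyapunov function is asymptotically non-negative. Since it does not increase, it was already non-negative at iteration $n$. The three steps described above become unnecessary, and so does the extra hypothesis.

Several ingredients come from earlier work. The parameter conditions and, up to a shift of one index, the Lyapunov function are those of \cite{RV}. We shorten the descent estimate by merging inertia and correction into one vector, an idea used in \cite[Section~4]{MT} and \cite[Corollary~4.1]{MBG}, and we complete a square as in \cite[Lemma~3.1]{MBG}. Bounding a storage function from below by choosing the future of a trajectory is a classical device in the theory of dissipative systems \cite{Willems}; see \cite{HL} for the use of that theory in optimization.

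Section~\ref{sec:pro} recalls the problem and the algorithms, and Section~\ref{sec:pre} lists the textbook facts that we use. The proofs are in Section~\ref{sec:main}. Section~\ref{sec:PC} examines particular choices of the parameters, and Section~\ref{sec:conc} concludes.

\section{Problem Statement and Algorithms}\label{sec:pro}
We work in the following setting, whose terminology is recalled in Section~\ref{sec:pre}.

\begin{pro}\label{pro:main}
On a real Hilbert space $\HH$, let $S$ be a bounded, linear, self-adjoint, and strongly monotone operator. Suppose that $A\colon\HH\to2^{\HH}$ is maximally monotone, that $C\colon\HH\to\HH$ is $\mu$-cocoercive with respect to $S$ for some $\mu>0$, and that
\[
\bm Z=\{x\in\HH\mid 0\in Ax+Cx\}\neq\varnothing.
\]
Find a point of $\bm Z$.
\end{pro}

The two methods of \cite{RV} use step-sizes $\gamma_n>0$, operators $M_n\colon\HH\to\HH$, and arbitrary starting points $x_{-1},x_0,u_0\in\HH$. Throughout, $T_n=\gamma_nM_n-S$. The first method is our main subject.

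\begin{algo}\label{algo:RI}
Given $\lambda\in\left]0,2\right[$ and $(\alpha_n)_{n\in\N}$ in $[0,1]$, iterate
\begin{equation}\label{eq:RI}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&y_n=x_n+\alpha_n(x_n-x_{n-1}),\\
&p_{n+1}=(M_n+A)^{-1}(M_ny_n-Cy_n+u_n/\gamma_n),\\
&u_{n+1}=T_np_{n+1}-T_ny_n,\\
&x_{n+1}=(1-\lambda)y_n+\lambda p_{n+1}.
\end{aligned}\right.
\end{equation}
\end{algo}

NFBM is the case $\alpha_n\equiv0$, $\lambda=1$. The second method has no relaxation, but it has a second inertial step and an additional momentum term.

\begin{algo}\label{algo:DI}
Given $(\alpha_n)_{n\in\N}$, $(\beta_n)_{n\in\N}$, and $(\theta_n)_{n\in\N}$ in $[0,1]$, iterate
\begin{equation}\label{eq:DI}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&y_n=x_n+\alpha_n(x_n-x_{n-1}),\\
&z_n=x_n+\beta_n(x_n-x_{n-1}),\\
&x_{n+1}=(M_n+A)^{-1}\big(M_ny_n-Cz_n+(u_n+\theta_nS(x_n-x_{n-1}))/\gamma_n\big),\\
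&u_{n+1}=T_nx_{n+1}-T_ny_n.
\end{aligned}\right.
\end{equation}
\end{algo}

\section{Notation and Preliminaries}\label{sec:pre}
We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the scalar product and the norm of $\HH$. We set $\scal{x}{y}_S=\scal{Sx}{y}$ and $\|x\|_S^2=\scal{x}{x}_S$, and likewise for $S^{-1}$. An operator $T\colon\HH\to\HH$ is $\zeta$-Lipschitz, respectively $\mu$-cocoercive, with respect to $S$ if, for all $x,y\in\HH$,
\[
\|Tx-Ty\|_{S^{-1}}\leq\zeta\|x-y\|_S,\quad\text{respectively}\quad
\scal{Tx-Ty}{x-y}\geq\mu\|Tx-Ty\|_{S^{-1}}^2.
\]
The second property implies the first with $\zeta=1/\mu$. The resolvent $J_A=(\id+A)^{-1}$ of a maximally monotone operator $A$ is everywhere defined and nonexpansive. We also use two standard facts.
\begin{itemize}
\item[(F1)] If $A$ is maximally monotone and $C\colon\HH\to\HH$ is cocoercive, then $A+C$ is maximally monotone. In particular, if $w_n\in(A+C)p_n$, $w_n\to0$, and $p_n$ converges weakly to $p$, then $0\in(A+C)p$ \cite[Corollaries~20.28 and~25.5, Proposition~20.38]{BC}.
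\item[(F2)] (Opial's lemma.) Let $\bm Z\subset\HH$ be nonempty. If $(\|x_n-x\|)_{n\in\N}$ converges for every $x\in\bm Z$ and all weak sequential cluster points of $(x_n)_{n\in\N}$ lie in $\bm Z$, then $(x_n)_{n\in\N}$ has a weak limit in $\bm Z$ \cite[Lemma~2.47]{BC}.
\end{itemize}

\section{Convergence of the Inertial Nonlinear Forward-Backward with Momentum}\label{sec:main}
The first subsection contains the whole proof of the main theorem. The second carries the argument over to Algorithm~\ref{algo:DI}.

\subsection{Convergence of Algorithm~\ref{algo:RI}}
Our standing assumption is implied by \cite[Assumption~4.1]{RV}.

\begin{asume}\label{asume:1}
We have $\inf_{n\in\N}\gamma_n>0$, and each $T_n$ is $\zeta_n$-Lipschitz with respect to $S$, where $\zeta_n\in\left[0,1\right[$.
\end{asume}

Give $\HH$ the scalar product $\scal{\cdot}{\cdot}_S$ and multiply $A$, $C$, $M_n$, $T_n$, and $u_n$ on the left by $S^{-1}$. Since $\scal{S^{-1}u}{x}_S=\scal{u}{x}$ and $\|S^{-1}u\|_S=\|u\|_{S^{-1}}$, this preserves (maximal) monotonicity and the constants $\mu$ and $\zeta_n$. It does not change $\bm Z$, the iterates $x_n$, or the weak topology. Therefore, \emph{we assume from now on that $S=\id$}. Both algorithms are well defined, because $p\in(M_n+A)^{-1}w$ means that $p$ is the fixed point of the strict contraction $J_{\gamma_nA}(\gamma_nw-T_n\,\cdot\,)$.

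Set $\kappa=|1-\lambda|$. For $n\geq1$, the parameters of \cite{RV} are
\begin{equation}\label{eq:par}
\begin{aligned}
\nu_n&=\begin{cases}
\zeta_{n-1},&\text{if $-T_n$ is monotone and $\lambda\geq1$},\\
\zeta_{n-1}+2\zeta_n,&\text{otherwise},
\end{cases}\\
\rho_n&=2-\lambda-\kappa\nu_n-\frac{\gamma_n}{2\mu}-(1+\kappa)\zeta_n,\\
\eta_n&=(1-\alpha_n)\frac{\rho_n}{\lambda}-\lambda\zeta_{n-1},\qquad
\xi_n=\alpha_n(1+\alpha_n)+\alpha_n(1-\alpha_n)\frac{\rho_n}{\lambda}.
\end{aligned}
\end{equation}
The convergence condition is that, for some $N_0\geq1$ and $\epsilon>0$,
\begin{equation}\label{eq:cond}
(\forall n\geq N_0)\qquad\alpha_n\leq\alpha_{n+1},\quad\rho_n\geq0,\quad\text{and}\quad\eta_n-\xi_{n+1}\geq\epsilon.
\end{equation}
Since $\rho_n\leq2$, it gives $\alpha_n\leq\xi_n\leq2+2/\lambda$ and $\epsilon\leq\eta_n\leq2(1-\alpha_n)/\lambda$ for $n\geq N_0$. In particular, $(\alpha_n)_{n\geq N_0}$ increases to a limit $\alpha<1$.

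The next proposition is stated for arbitrary sequences, and not only for the iterates. This is what allows its second assertion to be deduced from the first.

\begin{prop}\label{prop:main}
Suppose that Assumption~\ref{asume:1} and \eqref{eq:cond} hold. Let $x\in\HH$, let $(x_n)_{n\geq-1}$ and $(u_n)_{n\in\N}$ be sequences in $\HH$, and write
\[
d_n=x_n-x_{n-1},\qquad r_n=(d_{n+1}-\alpha_nd_n)/\lambda,\qquad v_n=r_n+u_{n+1}-u_n.
\]
Assume that, for every $n\in\N$,
\begin{gather}
\|u_{n+1}\|\leq\zeta_n\|r_n\|,\quad\text{with }\scal{u_{n+1}}{r_n}\leq0\text{ if $-T_n$ is monotone},\label{eq:H1}\\
2\scal{v_n}{x_{n+1}+(1-\lambda)r_n-x}\leq\frac{\gamma_n}{2\mu}\|r_n\|^2.\label{eq:H2}
\end{gather}
For $n\geq N_0$, define the total momentum $m_n=\alpha_nd_n+\lambda u_n$ and
\begin{align*}
F_n&=(1-\alpha_n)\|x_n-x\|^2+2\scal{m_n}{x_n-x},\\
E_n&=F_n+(\xi_n-\alpha_n)\|d_n\|^2+\lambda(1+\kappa)\zeta_{n-1}\|r_{n-1}\|^2.
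\end{align*}
Then:
\begin{enumerate}
\item\label{it:1} $E_{n+1}\leq E_n-\epsilon\|d_{n+1}\|^2$ for every $n\geq N_0$.
\item\label{it:2} $E_n\geq0$ for every $n\geq N_0$.
\item\label{it:3} $\sum_{n\in\N}\|d_n\|^2<+\infty$, the vectors $r_n$ and $u_n$ tend to $0$, and $(\|x_n-x\|)_{n\in\N}$ converges.
\end{enumerate}
\end{prop}

\begin{proof}
After translating $(x_n)_{n\geq-1}$, we may take $x=0$.

\eqref{it:1} By definition, $\lambda v_n=(1-\alpha_{n+1})d_{n+1}+m_{n+1}-m_n$. Take the scalar product with $2x_{n+1}$, use $2\scal{d_{n+1}}{x_{n+1}}=\|x_{n+1}\|^2-\|x_n\|^2+\|d_{n+1}\|^2$, and discard $(\alpha_{n+1}-\alpha_n)\|x_n\|^2\geq0$. This yields
\begin{equation}\label{eq:F}
F_{n+1}-F_n\leq2\lambda\scal{v_n}{x_{n+1}}+2\scal{m_n}{d_{n+1}}-(1-\alpha_{n+1})\|d_{n+1}\|^2.
\end{equation}
By \eqref{eq:H1}, we have $2|\scal{u_n}{w}|\leq\zeta_{n-1}(\|r_{n-1}\|^2+\|w\|^2)$ for every $w\in\HH$, and also $2(\lambda-1)\scal{u_{n+1}}{r_n}\leq\kappa(\nu_n-\zeta_{n-1})\|r_n\|^2$. Hence \eqref{eq:H2} and the expansion of $\lambda^2\|r_n\|^2=\|d_{n+1}-\alpha_nd_n\|^2$ give, respectively,
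\begin{align*}
2\scal{v_n}{x_{n+1}}&\leq\Big(\frac{\gamma_n}{2\mu}-2(1-\lambda)+\kappa\nu_n\Big)\|r_n\|^2+\kappa\zeta_{n-1}\|r_{n-1}\|^2,\\
2\scal{m_n}{d_{n+1}}&\leq(1+\lambda\zeta_{n-1})\|d_{n+1}\|^2+\alpha_n^2\|d_n\|^2-\lambda^2\|r_n\|^2+\lambda\zeta_{n-1}\|r_{n-1}\|^2.
\end{align*}
Insert these bounds in \eqref{eq:F} and pass from $F$ to $E$. The terms in $\|r_{n-1}\|^2$ cancel, the coefficients of $\|r_n\|^2$ add up to $-\lambda\rho_n$, and we obtain
\[
E_{n+1}-E_n\leq(\xi_{n+1}+\lambda\zeta_{n-1})\|d_{n+1}\|^2
-(1-\alpha_n)\frac{\rho_n}{\lambda}\Big[\alpha_n\|d_n\|^2+\frac{\lambda^2\|r_n\|^2}{1-\alpha_n}\Big].
\]
By convexity of $\|\cdot\|^2$, the bracket is at least $\|\alpha_nd_n+\lambda r_n\|^2=\|d_{n+1}\|^2$. Thus $E_{n+1}-E_n\leq(\xi_{n+1}-\eta_n)\|d_{n+1}\|^2\leq-\epsilon\|d_{n+1}\|^2$.

\eqref{it:2} Completing the square, we have
\begin{equation}\label{eq:square}
(\forall k\geq N_0)\qquad E_k\geq F_k=\frac{\|(1-\alpha_k)x_k+m_k\|^2-\|m_k\|^2}{1-\alpha_k}.
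\end{equation}
Fix $n\geq N_0$. Define new sequences, marked with primes, that agree with $(x_k)$ and $(u_k)$ up to index $n$ and continue by
\begin{equation}\label{eq:free}
(\forall k\geq n)\qquad x'_{k+1}=x'_k+m'_k,\qquad u'_{k+1}=0.
\end{equation}
They satisfy \eqref{eq:H1} and \eqref{eq:H2}: nothing has changed at the indices $k<n$, while for $k\geq n$ we have $r'_k=u'_k$, so that $v'_k=u'_{k+1}=0$. Moreover, $m'_{k+1}=\alpha_{k+1}m'_k$ for $k\geq n$, whence $m'_k\to0$. Applying \eqref{it:1} and \eqref{eq:square} to the new sequences, we get
\[
E_n=E'_n\geq E'_k\geq-\frac{\|m'_k\|^2}{1-\alpha}\to0\qquad(k\to\infty).
\]

\eqref{it:3} By \eqref{it:1} and \eqref{it:2}, $E_n$ converges and $\sum_{n}\|d_n\|^2<+\infty$. Hence $r_n\to0$, $u_n\to0$ by \eqref{eq:H1}, $m_n\to0$, and $E_n-F_n\to0$. The identity in \eqref{eq:square} now shows that $\|(1-\alpha_n)x_n+m_n\|$ converges. Since $m_n\to0$ and $\alpha_n\to\alpha<1$, so does $\|x_n\|$.
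\end{proof}

\begin{rem}
The continuation \eqref{eq:free} is Algorithm~\ref{algo:RI} with $A=C=T_k=0$. Every point solves the corresponding inclusion, which explains why the descent towards $x$ persists.
\end{rem}

We can now prove the main theorem.

\begin{teo}\label{teo:main}
In the setting of Problem~\ref{pro:main}, suppose that Assumption~\ref{asume:1} holds and that the parameters \eqref{eq:par} satisfy \eqref{eq:cond}. Then, for any starting points, the sequence $(x_n)_{n\in\N}$ generated by Algorithm~\ref{algo:RI} has a weak limit in $\bm Z$.
\end{teo}

\begin{proof}
We use the notation of Proposition~\ref{prop:main}. By \eqref{eq:RI}, $r_n=p_{n+1}-y_n$ and $p_{n+1}=x_{n+1}+(1-\lambda)r_n$. Thus \eqref{eq:H1} follows from $u_{n+1}=T_np_{n+1}-T_ny_n$. Since $\gamma_nM_n=\id+T_n$, the resolvent step reads
\begin{equation}\label{eq:incl}
-v_n/\gamma_n-Cy_n\in Ap_{n+1}.
\end{equation}
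Let $x\in\bm Z$, so that $-Cx\in Ax$. The monotonicity of $A$ and the cocoercivity of $C$ give
\begin{equation}\label{eq:coco}
\begin{aligned}
\scal{v_n/\gamma_n}{p_{n+1}-x}&\leq-\scal{Cy_n-Cx}{y_n-x+r_n}\\
&\leq-\mu\|Cy_n-Cx\|^2+\|Cy_n-Cx\|\,\|r_n\|\leq\frac{\|r_n\|^2}{4\mu},
\end{aligned}
\end{equation}
which is \eqref{eq:H2}. By Proposition~\ref{prop:main}, $(\|x_n-x\|)_{n\in\N}$ converges, $r_n\to0$, and $v_n\to0$. Therefore $p_{n+1}-x_{n+1}\to0$ and, by \eqref{eq:incl} and the Lipschitz continuity of $C$,
\[
(A+C)p_{n+1}\ni Cp_{n+1}-Cy_n-v_n/\gamma_n\to0.
\]
By (F1), all weak sequential cluster points of $(x_n)_{n\in\N}$ lie in $\bm Z$, and (F2) concludes the proof.
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}
\item Theorem~\ref{teo:main} contains \cite[Theorem~4.4]{RV}, which requires in addition that $(\xi_n)_{n\geq N_0}$ be non-decreasing when $\lambda<1$.
\item The Lyapunov function of \cite{RV} equals $E_n+(\alpha_n-\alpha_{n-1})\|x_{n-1}-x\|^2$. The continuation \eqref{eq:free} replaces items (3) and (4) of \cite[Proposition~4.2]{RV}. The identity in \eqref{eq:square} replaces the estimates built on \cite[(4.24)--(4.25)]{RV}, so no separate proof of boundedness is needed.
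\item The statement of \cite[Problem~2.1]{RV} does not name the metric in which $C$ is $\mu$-cocoercive. It is that of $S$, as in \cite[(4.15)]{RV} and \cite[Assumption~2.1]{MBG}, and this reading is necessary. Indeed, take $\HH=\R$, $A=0$, $C=\id$, $S=M_n=\id/3$, $\gamma_n=\lambda=1$, and $\alpha_n=\zeta_n=u_0=0$. Then \eqref{eq:cond} holds with $\mu=1$, but $x_{n+1}=-2x_n$.
\end{enumerate}
\end{rem}

\subsection{Convergence of Algorithm~\ref{algo:DI}}
The same argument proves \cite[Theorem~4.7]{RV}. In this subsection only, set $\tilde\alpha_n=\alpha_n+\theta_n$, $c_n=\gamma_n/(2\mu)$, and
\begin{align*}
\sigma_n&=\tilde\alpha_n-c_n\beta_n-\zeta_n\alpha_n,\\
\eta_n&=1-\tilde\alpha_n-c_n(1-\beta_n)-\zeta_n(1-\alpha_n)-\zeta_{n-1},\\
\xi_n&=2\tilde\alpha_n-c_n\beta_n(1-\beta_n)-\zeta_n\alpha_n(1-\alpha_n).
\end{align*}

\begin{teo}\label{teo:DI}
In the setting of Problem~\ref{pro:main}, suppose that Assumption~\ref{asume:1} holds and that, for some $N_0\geq1$ and $\epsilon>0$,
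\[
(\forall n\geq N_0)\qquad\tilde\alpha_n\leq\tilde\alpha_{n+1},\quad\sigma_n\geq0,\quad\text{and}\quad\eta_n-\xi_{n+1}\geq\epsilon.
\]
Then, for any starting points, the sequence $(x_n)_{n\in\N}$ generated by Algorithm~\ref{algo:DI} has a weak limit in $\bm Z$.
\end{teo}

\begin{proof}
For $n\geq N_0$, we have $\tilde\alpha_n\leq\tilde\alpha_n+\sigma_n\leq\xi_n\leq2\tilde\alpha_n$ and $\epsilon\leq\eta_n\leq1-\tilde\alpha_n$. Let $x\in\bm Z$, keep $d_n=x_n-x_{n-1}$, and put
\begin{gather*}
r_n=d_{n+1}-\alpha_nd_n,\qquad m_n=\tilde\alpha_nd_n+u_n,\qquad v_n=d_{n+1}+u_{n+1}-m_n,\\
F_n=(1-\tilde\alpha_n)\|x_n-x\|^2+2\scal{m_n}{x_n-x},\qquad
E_n=F_n+(\xi_n-\tilde\alpha_n)\|d_n\|^2+\zeta_{n-1}\|r_{n-1}\|^2.
\end{gather*}
By \eqref{eq:DI}, $r_n=x_{n+1}-y_n$ and $-v_n/\gamma_n-Cz_n\in Ax_{n+1}$. The Lipschitz property of $T_n$ and the computation \eqref{eq:coco}, with $(z_n,x_{n+1},x_{n+1}-z_n)$ in place of $(y_n,p_{n+1},r_n)$, give
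\begin{equation}\label{eq:HDI}
\|u_{n+1}\|\leq\zeta_n\|r_n\|\quad\text{and}\quad2\scal{v_n}{x_{n+1}-x}\leq c_n\|d_{n+1}-\beta_nd_n\|^2.
\end{equation}
Translate so that $x=0$. Since $v_n=(1-\tilde\alpha_{n+1})d_{n+1}+m_{n+1}-m_n$, inequality \eqref{eq:F} holds with $\lambda=1$ and $\tilde\alpha_{n+1}$ in place of $\alpha_{n+1}$. Hence, for any sequences satisfying \eqref{eq:HDI} and any $n\geq N_0$,
\begin{align*}
E_{n+1}-E_n&\leq c_n\|d_{n+1}-\beta_nd_n\|^2+\zeta_n\|d_{n+1}-\alpha_nd_n\|^2+2\tilde\alpha_n\scal{d_n}{d_{n+1}}\\
&\qquad+(\xi_{n+1}-1+\zeta_{n-1})\|d_{n+1}\|^2-(\xi_n-\tilde\alpha_n)\|d_n\|^2\\
&=(\xi_{n+1}-\eta_n)\|d_{n+1}\|^2-\sigma_n\|d_{n+1}-d_n\|^2\leq-\epsilon\|d_{n+1}\|^2.
\end{align*}
The continuation \eqref{eq:free} again has $v'_k=u'_{k+1}=0$, so it preserves \eqref{eq:HDI}, and $m'_{k+1}=\tilde\alpha_{k+1}m'_k$. Thus the proofs of assertions \eqref{it:2} and \eqref{it:3} of Proposition~\ref{prop:main} apply, with $\tilde\alpha_k$ in \eqref{eq:square}. They show that $d_n\to0$, that $u_n\to0$, and that $(\|x_n-x\|)_{n\in\N}$ converges. Finally, $(A+C)x_{n+1}\ni Cx_{n+1}-Cz_n-v_n/\gamma_n\to0$, and we conclude by (F1) and (F2).
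\end{proof}

\section{Particular Cases}\label{sec:PC}
In Algorithm~\ref{algo:RI}, let $M_n\equiv M$, $\gamma_n\equiv\gamma$, and $\zeta_n\equiv\zeta$, so that $\rho_n\equiv\rho$, and let $\alpha_n\nearrow\alpha$. Passing to the limit in $\eta_n-\xi_{n+1}$ shows that \eqref{eq:cond} holds whenever
\begin{equation}\label{eq:const}
(1-\alpha)^2\frac{\rho}{\lambda}>\lambda\zeta+\alpha(1+\alpha).
\end{equation}

\subsection{Forward-Backward}
For $S=\id$ and $M=\id/\gamma$, we can take $\zeta=0$, and $\rho=2-\lambda-\gamma/(2\mu)$. Then \eqref{eq:const} is the known condition for the relaxed and inertial forward-backward method; see \cite{AC} and \cite[Section~5.1]{RV}.

\subsection{Under-Relaxation with Large Inertia}
Take $\lambda=10^{-3}$, $\gamma=\mu/5$, $\zeta=0.2$, and $\alpha=0.9$. Then $\rho=0.8998$, and \eqref{eq:const} reads $8.998>1.7102$. The function $t\mapsto t(1+t)+t(1-t)\rho/\lambda$ has negative derivative at $0.9$. Hence, if $\alpha_n$ increases strictly to $\alpha$, then $\xi_n$ is eventually strictly decreasing, and \cite[Theorem~4.4]{RV} does not apply. If $\alpha_n\equiv\alpha$, its hypotheses hold, but the boundedness step \cite[(4.24)]{RV}, as written in the arXiv version, calls for a number $\delta$ with $\alpha<\delta<1-\zeta$, and there is none. Theorem~\ref{teo:main} covers both situations.

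\section{Conclusions}\label{sec:conc}
The weak convergence of the relaxed and inertial NFBM follows from Opial's lemma and one descent inequality used twice. Applied to the continuation with the operators switched off, the inequality shows that the Lyapunov function is non-negative. Applied to the iterates, it then shows that the steps are square-summable and that the distance to each solution converges. The argument is the same for all $\lambda\in\left]0,2\right[$, needs no monotonicity of $(\xi_n)$, and extends to the double-inertial method.

\end{document}
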